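# Stochastic Optimization with Bandit Feedback under Averaged Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Lai found the optimal regret of continuum-armed bandits whose cost stays close to its local averages. We ask what is gained when the cost also lies below its local averages, as a convex function does. For these subharmonic costs we characterize the minimax regret exponent in every dimension $d$, through a new bin splitting rule and a matching lower bound. The extra assumption improves the exponent for $d\le3$ and leaves it unchanged for $d\ge4$. In the plane the exponent is determined by the universal multifractal spectrum of harmonic measure, and it is attained without knowing the smoothness. In particular, the worst case planar regret is $T^{2/3+o(1)}$ for every smoothness level in $(0,1]$.

## I. Introduction

In a continuum-armed bandit problem, an agent repeatedly queries an unknown cost function, observes noisy values, and tries to keep the total cost small. The achievable regret depends on the structure of the cost.

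Two kinds of structure have received most of the attention. For convex costs, the average regret after $T$ queries is $\tilde O(T^{-1/2})$ in every fixed dimension [1]. For costs that are only smooth, the rate deteriorates with the dimension [2]–[6]. Zhao and Lai [7] showed that the smoothness needed here is a statement about local averages. They assume that averaging $f$ over a cube of side $a$ changes it by $O(a^\alpha)$, and that the sublevel sets shrink with exponent $\beta$. Their adaptive bin splitting method has average regret
$$\tilde O\big(T^{-\alpha/(2\alpha+d-\alpha\beta)}\big),\tag{1}$$
which is optimal for their class.

Convexity also makes a statement about local averages: by Jensen's inequality, averaging over a ball never decreases $f$. Since the averaged form of smoothness is enough for bandit optimization, it is natural to ask how much the averaged form of convexity is worth. The functions with this property are the subharmonic functions. To our knowledge their regret has not been studied, and (1) is the best available rate. We make three contributions.

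First, we define an effective dimension $D$ through a packing problem for harmonic measure. We prove that $D<d$ for $d=2,3$ and that $D=d$ for $d\ge4$.

Second, we give a method that splits a bin only when the data show that $f$ is not harmonic there. It achieves (1) with $d-\alpha\beta$ multiplied by $D/d$, up to a factor $T^{o(1)}$. In the plane its only input is $T$.

Third, we prove that no method has a better exponent. In dimensions two and three the hard instances are built from self-similar sets.

## II. Problem Formulation

Let $d\ge2$, $S=[-1,1]^d$ and $U=(-3,3)^d$. The cost $f:U\to\mathbb R$ is continuous and attains its minimum $f^*$ over $U$ at some $x^*\in S$. Write $g=f-f^*$. At time $t$ the agent chooses $X_t\in U$, using the past and its own randomness. It observes $Y_t=f(X_t)+W_t$, where the $W_t$ are independent $\mathcal N(0,1)$ variables. The regret is
$$R=\mathbb E\sum_{t=1}^T g(X_t).$$

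We write $B(x,a)$ for the closed Euclidean ball of radius $a$ around $x$. The mean and the maximum of a function $v$ over this ball are $m_v(x,a)$ and $\bar v(x,a)$.

**Assumption 1.** For some $M,C_0>0$, $\alpha\in(0,2]$ and $\beta\in[0,d/\alpha]$:

(a) $g\le M$ on $U$;

(b) for $x\in S$ and $0<a\le2$, the mean of $f$ over the cube with center $x$ and side $a$ differs from $f(x)$ by at most $Ma^\alpha$;

(c) for $a,\epsilon>0$, any family of disjoint cubes of side $a$ centered in $\{x\in S:g(x)<\epsilon\}$ has at most $C_0(1+\epsilon^\beta/a^d)$ members.

**Assumption 2.** $f(x)\le m_f(x,a)$ whenever $B(x,a)\subset U$.

Assumption 1 is the assumption of [7], with (a) imposed on the whole query region. For $\beta=0$ and large $C_0$, part (c) is no restriction. Assumption 2 is the averaged convexity condition. It says that $\Delta f$ is a nonnegative measure, which we call the *mass* of $f$. We denote by $\mathcal F$ the class of costs satisfying both assumptions.

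On the line, Assumption 2 would be convexity itself. For $d\ge2$ it allows arbitrarily many local minima. One example is $|P(x_1+ix_2)|$ for a complex polynomial $P$, whose minimization is noisy root finding. Another is $|\nabla V|^2$ for a harmonic potential $V$, whose minimization is the search for a null of an electrostatic field. Sums and maxima of such functions also satisfy Assumption 2.

## III. Effective Dimension

The difficulty of the problem depends on the number of places where a minimizer can be hidden. For subharmonic costs this number has two factors.

The first factor counts separate regions on which the cost is nearly optimal. Let $0<h\le1/4$, and take points $z_i$ such that the balls $B(z_i,3h)$ are disjoint and lie in $B(0,1)$. Call the balls $B(z_i,h)$ *obstacles*. Let $u$ be the continuous function on $B(0,4)$ that is $0$ on the obstacles, $1$ on $\{|x|=4\}$, and harmonic elsewhere. Thus $u(x)$ is the probability that Brownian motion from $x$ escapes without hitting an obstacle. The points form an *$(h,\epsilon)$-configuration* if
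$$\bar u(z_i,2h)\ge\epsilon\quad\text{for every }i.$$
Let $n(h,\epsilon)$ be the largest size of such a configuration.

The second factor counts hiding places within one region. Its exponent is
$$s=0\ \ (d=2),\qquad s=7/3\ \ (d=3),\qquad s=d\ \ (d\ge4).$$
The value $7/3$ has the following heuristic explanation. In $\mathbb R^3$, a ball of radius $h$ on which $g\le\epsilon$ carries mass of order at most $\epsilon h$. A dip of depth $\epsilon$ and width $r=\epsilon^{1/\alpha}$ needs mass $\epsilon r$, which it must collect from a ball of radius $\rho=(rh^2)^{1/3}$. The dip therefore has a tail $\epsilon r/|x|$ out to distance $\rho$, with squared $L^2$ norm $\epsilon^2r^2\rho$. This leaves $h^3/(r^2\rho)=(h/r)^{7/3}$ effective alternatives. The same length $\rho$ appears in the homogenization of perforated domains [8].

We combine the two factors by setting
$$H(r)=\sup_{r\le h\le1/4}n(h,r^\alpha)\Big(\frac hr\Big)^s,\qquad D=\limsup_{r\to0}\frac{\ln H(r)}{\ln(1/r)}.\tag{2}$$
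The number $D$ depends only on $d$ and $\alpha$.

**Proposition 1.**

(i) Let $d=2$. If $\alpha\le1$, then $D=\alpha$. If $\alpha>1$, then $1<D\le\alpha$ and $D<2$.

(ii) If $d=3$, then $7/3<D\le(7+\alpha)/3$ and $D<3$.

(iii) If $d\ge4$, then $D=d$.

*Proof.* See Appendix A. ∎

In the plane, $D$ has a classical description. A compact set $E$ with more than one point is *uniformly perfect* if, for some $c>0$, it meets $\{y:ca\le|y-x|\le a\}$ for all $x\in E$ and $0<a\le\operatorname{diam}E$. Continua and self-similar Cantor sets are examples. Let $\omega_E$ be harmonic measure on $E$ seen from infinity. Let $N_E(h)$ be the largest number of disjoint discs of radius $h$ that each have $\omega_E$-measure at least $h^\alpha$.

**Proposition 2.** If $d=2$, then
$$D=\sup_{E\text{ uniformly perfect}}\ \limsup_{h\to0}\frac{\ln N_E(h)}{\ln(1/h)}.$$

*Proof.* See Appendix B. ∎

The right side is the box counting form of the universal dimension spectrum of harmonic measure. Spectra of this kind arise in coefficient problems for conformal maps [9]–[11]; see [12] for recent work. Our proofs do not depend on those results.

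## IV. Adaptive Bin Splitting with a Defect Test

The method of [7] splits a bin once it has received a prescribed number of queries. Under Assumption 2 many of these splits are unnecessary. A bin cannot hide a deep dip unless it carries mass, and mass can be detected by comparing two averages.

A bin $Q$ is a closed dyadic subcube of $S$. Its center is $x_Q$, and its *size* $h_Q$ is twice its diameter, so that $Q\subset B(x_Q,h_Q/4)$. Its *level* and *defect* are
$$A(Q)=m_f(x_Q,2h_Q),\qquad \Gamma(Q)=m_f(x_Q,2h_Q)-m_f(x_Q,h_Q).$$
Put $L=\ln T$, $\epsilon_j=2^{-j}$, and
$$r_j=\begin{cases}e^{-L^2},&d=2,\\ (\epsilon_j/L)^{1/\alpha},&d\ge3,\end{cases}\qquad \delta_j(h)=\frac{\epsilon_j}{L^3}\Big(\frac{r_j}h\Big)^{d-2}.$$
To *estimate a ball mean to accuracy $\tau$*, we average the responses to $\lceil L^2/\tau^2\rceil$ fresh queries drawn uniformly from the ball.

> **Algorithm 1: Defect splitting**
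>
> Partition $S$ into bins of the largest size not exceeding $1/8$, and make them all active. Run phases $j=0,1,\dots$ until $T$ queries have been made.
>
> 1. Mark every active bin as pending. While there is a pending bin $Q$:
>    - if $h_Q\le r_j$, mark it as settled;
>    - otherwise, if $d\ge4$, split it;
>    - otherwise, estimate both means in $\Gamma(Q)$ to accuracy $\delta_j(h_Q)/2$. Split $Q$ if $\hat\Gamma(Q)>2\delta_j(h_Q)$, and mark it as settled if not.
>
>    Splitting replaces $Q$ by its $2^d$ children, all pending.
> 2. Estimate $A(Q)$ to accuracy $\epsilon_j$ for every settled bin.
> 3. Keep active only the settled bins with $\hat A(Q)\le\min_{Q'}\hat A(Q')+3\epsilon_j$.

Define
$$\nu=\frac{\alpha}{2\alpha+D(1-\alpha\beta/d)}.\tag{3}$$

**Theorem 1.** For every $\eta>0$, Algorithm 1 satisfies
$$\sup_{f\in\mathcal F}R/T=O(T^{-\nu+\eta}).$$

*Proof.* See Appendix C. ∎

The algorithm never uses $\beta$, $M$, $C_0$ or $D$. For $d=2$ it does not use $\alpha$ either. By Proposition 1, it improves on (1) by a power of $T$ whenever $d\le3$ and $\beta<d/\alpha$. At $\beta=d/\alpha$ both exponents equal $1/2$.

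## V. Minimax Lower Bound

The usual lower bounds hide a small bump in a flat function. Such a function is never subharmonic. We instead turn a nearly extremal configuration into a self-similar cost with many shallow wells, and hide one dip in one well.

**Theorem 2.** Let $\beta<d/\alpha$, and let $M$ and $C_0$ exceed a constant depending only on $d$ and $\alpha$. For every $\eta>0$,
$$\inf_{\text{strategies}}\ \sup_{f\in\mathcal F}R/T=\Omega(T^{-\nu-\eta}).$$
If $d\ge5$, this also holds with $\eta=0$.

*Proof.* See Appendix D. ∎

The minimax average regret is therefore $T^{-\nu+o(1)}$. For $d\ge4$, the subharmonic costs alone already force the exponent in (1).

## VI. Comparison with Related Works

### A. Convex bandit problems

For $d\ge2$ and $\beta<d/\alpha$ we have $\nu<1/2$, so averaged convexity does not recover the convex rate of [1]. In the plane it does retain one feature of convexity. Taking $\beta=0$ gives $\nu\ge1/3$ for every $\alpha>0$, whereas the exponent in (1) tends to zero with $\alpha$.

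### B. Pure exploration problems

The optimization error for Hölder costs is studied in [5], and [13] gives its exact worst case order. On $\mathcal F$ the minimax optimization error is $T^{-\nu+o(1)}$, under the conditions of Theorem 2. For the upper bound, output a uniformly chosen query of Algorithm 1. The lower bound is included in Appendix D.

### C. Unknown smoothness

Over Hölder classes, no strategy has optimal cumulative regret for all smoothness levels, and the loss is a power of $T$ [14], [15]. Theorems 1 and 2 show that averaged convexity removes this obstruction in the plane. One strategy attains the optimal exponent for all $\alpha$ and all $\beta<2/\alpha$ simultaneously.

## VII. Numerical Examples

The table evaluates the exponent of $1/T$ in the minimax average regret for $\beta=0$. The entries come from (1), (3) and Proposition 1, not from simulations.

| $d$ | $\alpha$ | Assumption 1 | Assumptions 1 and 2 |
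|---|---|---|---|
| $2$ | $1/2$ | $1/6$ | $1/3$ |
| $2$ | $1$ | $1/4$ | $1/3$ |
| $2$ | $2$ | $1/3$ | in $(1/3,\,2/5)$ |
| $3$ | $1$ | $1/5$ | in $[3/14,\,3/13)$ |
| $\ge4$ | any | $\alpha/(2\alpha+d)$ | $\alpha/(2\alpha+d)$ |

For $d=2$, $\alpha\le1$ and general $\beta$, we get $\nu=2/(6-\alpha\beta)$.

## VIII. Conclusion

We have characterized the minimax regret exponent under averaged smoothness and averaged convexity. The second assumption improves the exponent in dimensions two and three, and not in higher dimensions.

Two questions are left open. Our bounds match only up to $T^{o(1)}$. Also, for $d=3$, and for $d=2$ with $\alpha>1$, we have no closed form for $D$. Proposition 2 shows that finding one in the plane amounts to computing the universal spectrum of harmonic measure.

## Appendix A: Proof of Proposition 1

Below, $c$ and $C$ are positive constants that may change from line to line, and $\lesssim$ hides such a constant. We use the maximum principle and Harnack's inequality freely [16]. The proof rests on three lemmas.

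**Lemma 1.** Let $v\ge0$ be continuous and subharmonic, with mass $\mu=\Delta v$. For $a<b$ and balls inside the domain of $v$,
$$\bar v(x,a)\le\Big(\frac b{b-a}\Big)^dm_v(x,b),\tag{4}$$
$$0\le m_v(x,b)-m_v(x,a)\lesssim\mu(B(x,b))\int_a^bt^{1-d}\,dt,\tag{5}$$
$$\mu(B(x,3a/2))\lesssim a^{d-2}\big(m_v(x,2a)-m_v(x,a)\big).\tag{6}$$

*Proof.* For (4), use $v(y)\le m_v(y,b-a)$ at each $y\in B(x,a)$. For smooth $v$, integration by parts gives
$$\partial_tm_v(x,t)=\frac{t^{-d-1}}{2|B(0,1)|}\int(t^2-|y-x|^2)_+\,d\mu(y).$$
The identity extends to general $v$ by mollification. Integrating it over $[a,b]$ gives (5), and integrating over $[7a/4,2a]$ gives (6). ∎

The function $u$ of an $(h,\epsilon)$-configuration is subharmonic. Harnack's inequality in the annulus $h<|x-z_i|<3h$ gives a dimensional constant $c_*\in(0,1)$ such that
$$u\ge c_*\epsilon\quad\text{on each sphere }|x-z_i|=2h.\tag{7}$$

**Lemma 2.** $n(h_1h_2/2,\,c_*\epsilon_1\epsilon_2)\ge n(h_1,\epsilon_1)\,n(h_2,\epsilon_2)$.

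*Proof.* Take two configurations with functions $u_1$ and $u_2$. Replace each point $z_i$ of the first by the image of the second under $x\mapsto z_i+h_1x/2$. The new obstacles lie in the old ones, so the new function $u$ is at least $u_1$. By (7) and the maximum principle, $u(x)\ge c_*\epsilon_1u_2(2(x-z_i)/h_1)$ on $B(z_i,2h_1)$. ∎

**Lemma 3.** For $d\in\{2,3\}$ there is $\gamma\in(0,1/5]$ such that $n(h,\epsilon)\lesssim h^{3\gamma-d}\epsilon^{-\gamma}$.

This lemma is proved at the end of this appendix.

*Upper bounds on $D$.* Volume gives $n(h,\epsilon)\le h^{-d}$, so $D\le d$. A single obstacle of radius $1/4$ gives $D\ge s$. This proves (iii).

By (4) and (5), $u$ has mass at least $c\epsilon h^{d-2}$ in each $B(z_i,3h)$. By (6), its mass in $B(0,1)$ is bounded. Hence $n(h,\epsilon)\lesssim h^{2-d}/\epsilon$. For $d=2$ this gives $D\le\alpha$. For $d=3$ it gives
$$n(h,\epsilon)\lesssim(h^{-3})^{2/3}(h\epsilon)^{-1/3}=h^{-7/3}\epsilon^{-1/3},$$
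so $D\le(7+\alpha)/3$. Since $3\gamma\le d-s$, Lemma 3 gives $H(r)\lesssim r^{-d+(3-\alpha)\gamma}$. Thus $D<d$ in both dimensions.

*Lower bounds on $D$.* For $d=2$ and small $h$, place about $c/h$ equally spaced points on the circle $|x|=1/2$. Comparison with the radial harmonic function on $1/2+h<|x|<4$ gives
$$n(h,ch)\ge c/h.\tag{8}$$
If $\alpha\le1$, the choice $h=r^\alpha/c\ge r$ yields $D\ge\alpha$.

Next, for a small fixed $h_0$, a lattice gives an $(h_0,\epsilon_0)$-configuration with some $\epsilon_0>0$ and at least $(2/h_0)^{d-1/2}$ points. Iterating Lemma 2, we find $a\ge2$ and a sequence $h\to0$ along which
$$n(h,h^a)\ge h^{-(d-1/2)}.\tag{9}$$
For $d=3$, the choice $r=h^{a/\alpha}$ gives $D\ge7/3+\alpha/(6a)$.

For $d=2$ and $\alpha>1$, choose $b>0$ with $a+b<\alpha(1+b)$. Combine (9) with (8) at radius $h^b$, using Lemma 2. This gives $n(h^{1+b}/2,ch^{a+b})\ge ch^{-3/2-b}$. Hence $D\ge(3/2+b)/(1+b)>1$. ∎

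### A. Proof of Lemma 3

We adapt Bourgain's argument for the dimension of harmonic measure [17]: at each scale, either the obstacles leave a gap or they shield the interior.

Let $Z$ be an $(h,\epsilon)$-configuration. Use nested grids of half-open cubes with sides $2^jh\le1$, $j\ge0$. Let $K$ be a large power of two. For a grid cube $Q$ of side $\ell$, let $u_Q$ be the supremum of $u$ within distance $2h$ of $Q$, and put
$$w(Q)=K^d(\ell/h)^{d-3\gamma}(u_Q/\epsilon)^\gamma.$$
We show by induction on $\ell$ that $|Z\cap Q|\le w(Q)$. Applying this to the boundedly many largest cubes that meet $Z$ proves the lemma.

We may assume that $Q$ meets $Z$, so $u_Q\ge\epsilon$. If $\ell\le Kh$, then $|Z\cap Q|\le K^d\le w(Q)$. Otherwise divide $Q$ into $K^d$ cubes $P$ of side $\ell'=\ell/K\ge2h$. They satisfy $w(P)=K^{3\gamma-d}(u_P/u_Q)^\gamma w(Q)$ and $u_P\le u_Q$.

**Case 1: some $P$ has $|Z\cap P|\le w(P)/2$.** The induction hypothesis gives
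$$|Z\cap Q|\le K^{3\gamma}(1-K^{-d}/2)\,w(Q).\tag{10}$$

**Case 2: every $P$ has $|Z\cap P|>w(P)/2$.** Take $x$ with $B(x,4\ell')\subset Q$. Let $P$ contain $x$, and let $\pi$ be the uniform distribution on $Z\cap P\subset B(x,2\ell')$. The induction hypothesis for the subcubes of $P$ gives $\pi(B(y,t))\le C(t/\ell')^{d-1}$ for $t\ge h$, with $C$ dimensional. If $y$ is not interior to an obstacle, then $\pi(B(y,t))=0$ for $t<h$. At such $y$, the Green potential $\Psi$ of $\pi$ in $B(x,4\ell')$ satisfies
$$\Psi(y)\le C\int_0^{8\ell'}\pi(B(y,t))\,t^{1-d}\,dt\le C_2\,\ell'^{\,2-d}.$$
Also $\Psi(x)\ge c\,\ell'^{\,2-d}$. By the maximum principle, $u\le\bar u(x,4\ell')\,(1-\ell'^{\,d-2}\Psi/C_2)$ in this ball outside the obstacles. Hence $u(x)\le e^{-c}\,\bar u(x,4\ell')$.

Iterating this inequality gives $u_P\le e^{-cK}u_Q$ for every $P$ in the concentric cube of side $\ell/2$, where $c$ depends only on $d$. Therefore
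$$|Z\cap Q|\le K^{3\gamma}\big(1-2^{-d}+2^{-d}e^{-cK\gamma}\big)\,w(Q).\tag{11}$$

Fix $K$ with $2^{-d}cK>3\ln K$. The factor in (11) equals $1$ at $\gamma=0$ and has negative derivative there. So for small $\gamma>0$ the factors in (10) and (11) are both below $1$. ∎

## Appendix B: Proof of Proposition 2

The following lemma extracts a configuration from an arbitrary subharmonic function. It is also the main tool in Appendix C.

**Lemma 4.** Let $v$ be continuous and subharmonic on $B(x_0,12\ell)$, with $0\le v\le v_0$. Let $0<a\le\ell/2$, $\delta>0$ and $J\ge1$. Suppose that $X\subset B(x_0,\ell)$ is $a/4$-separated and that every $x\in X$ satisfies
$$\bar v(x,a)\le J\delta,\qquad \bar v(x,2a)\ge\bar v(x,a)+\delta.$$
Then $|X|\lesssim J\,n\big(a/(3\ell),\,\delta/(2v_0)\big)$.

*Proof.* Split $X$ into $O(J)$ classes, each of which is $7a$-separated and has $\bar v(x,a)\in[\lambda-\delta/2,\lambda]$ for a common $\lambda\ge0$. Fix a class and rescale $B(x_0,12\ell)$ to $B(0,4)$. The balls $B(x,a)$ become admissible obstacles. The subharmonic function $(v-\lambda)/v_0$ is at most $0$ on them and at most $1$ everywhere, so it lies below $u$. On each doubled ball it reaches $\delta/(2v_0)$. ∎

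Let $E$ be uniformly perfect. Let $v$ be the Green function of its unbounded complementary component, with pole at infinity, extended by zero. Pommerenke's theorem [18] states that $E\cap B(x,a)$ has logarithmic capacity at least $ca$ for $x\in E$ and $a\le\operatorname{diam}E$. Consequently $v$ is continuous and subharmonic, with $\Delta v=2\pi\omega_E$. Moreover, Brownian motion from $B(x,a)$ hits $E$ before leaving $B(x,2a)$ with probability bounded below. So for some $b<1$,
$$\bar v(x,a)\le b\,\bar v(x,2a)\qquad(x\in E,\ a\le\operatorname{diam}E).\tag{12}$$
Constants in estimates involving $v$ may depend on $E$.

*The supremum is at most $D$.* Choose a point $x\in E$ in each of the $N_E(h)$ discs, and keep an $h$-separated subset containing a fixed fraction of these points. By (6), $\bar v(x,4h)\ge ch^\alpha$. Sort the points into $O(\ln(1/h))$ groups by the dyadic size of $\bar v(x,4h)$. By (12), Lemma 4 applies to each group with $a=2h$, fixed $\ell$ and $v_0$, bounded $J$, and $\delta\ge ch^\alpha$. Thus $N_E(h)\lesssim H(ch)\ln(1/h)$.

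*The supremum is at least $D$.* Fix a small $\eta>0$, and a small $r$ with $H(r)\ge r^{-D+\eta}$. Put $h=r^{1+\eta}$. A single obstacle of radius $h_2$ at the origin has $\bar u(0,2h_2)=\ln2/\ln(4/h_2)$. So Lemma 2 gives an $(h,\epsilon)$-configuration of $n\ge H(r)$ points with $\epsilon=cr^\alpha/\ln(1/r)$. For small $r$ we have $c_*\epsilon>h^\alpha$.

Let $E$ be the Cantor set generated by the maps $x\mapsto z_i+hx/2$. The images of $B(0,4)$ under $k$-fold compositions are $n^k$ disjoint discs of radius $a_k=4(h/2)^k$. By (7), the maximum principle and induction on $k$, we have $v\ge c(c_*\epsilon)^k$ on their boundaries.

Pick $x\in E$ in each disc. By (4), $m_v(x,4a_k)\ge\bar v(x,2a_k)/4$. By (12), $m_v(x,ca_k)\le\bar v(x,2a_k)/8$ for a small $c$. Now (5) gives, for large $k$,
$$\omega_E(B(x,4a_k))\ge c(c_*\epsilon)^k\ge(4a_k)^\alpha.$$
A fixed fraction of these discs are disjoint. The upper limit for $E$ is therefore at least $\ln n/\ln(2/h)$. Letting $r\to0$ along the chosen values, and then $\eta\to0$, completes the proof. ∎

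## Appendix C: Proof of Theorem 1

Constants may depend on $d,\alpha,\beta,M,C_0$ and $\eta$, and $T$ is taken large. Let $\mu=\Delta f$. From (4), Assumption 1(b) and $g\ge0$ we get
$$\bar g(x,a)\lesssim g(x)+a^\alpha\qquad(x\in S,\ a\le1/2).\tag{13}$$
This use of positivity follows Lemma 1 of [7].

We need two further lemmas. The first bounds the bias of the optimal bin by its defect. The second covers the nearly optimal points by balls on which $g$ is small.

**Lemma 5.** If $x^*\in Q$ and $0<r\le h_Q\le1/8$, then
$$A(Q)-f^*\lesssim r^\alpha+\Gamma(Q)\,(h_Q/r)^{d-2}\big(1+\ln(h_Q/r)\big).$$

**Lemma 6.** Fix $C_1\ge1$, and let $0<\rho\le a_0\le\ell\le1/25$. Let $X\subset S$ be finite, with diameter at most $\ell$, and suppose $\bar g(x,a_0)\le C_1\rho^\alpha$ on $X$. Then $X$ is covered by balls $B(x_k,a_k/4)$, $k\ge1$, with $x_k\in X$ and $a_0\le a_k\le\ell$, such that
$$\bar g(x_k,a_k)\le(C_1+1)\rho^\alpha,\qquad\sum_k(a_k/\rho)^s\lesssim(\ell/\rho)^{D+\eta}.$$

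**Step 1: accuracy.** By Assumption 1(a), the responses used in one estimate are sub-Gaussian with a bounded parameter. At most $T$ estimates are made. So with probability at least $1-2Te^{-cL^2}$, every completed estimate has its stated accuracy. Steps 2 and 3 describe the run up to the completion of the first inaccurate estimate.

A completed phase $j$ uses at least $\epsilon_j^{-2}$ queries, so every phase that is reached has $\epsilon_j\ge1/T$. Hence
$$e^{-L^2}\le r_j\le(\epsilon_j/L)^{1/\alpha}.\tag{14}$$
Every bin handled in phase $j$ has size above $r_j/2$. Only $O(L^2)$ sizes occur.

**Step 2: only nearly optimal regions are queried.** For $d\le3$, a bin split in phase $j$ has $\Gamma(Q)>\delta_j(h_Q)$. A bin settled by the test has $\Gamma(Q)\le3\delta_j(h_Q)$.

Suppose that a settled bin $Q$ contains $x^*$. Then $A(Q)-f^*\le C\epsilon_j/L\le\epsilon_j$. This follows from (13) if $h_Q\le r_j$, and otherwise from Lemma 5 with $r=r_j$ and (14). Thus $\hat A(Q)\le f^*+2\epsilon_j$, while every estimated level is at least $f^*-\epsilon_j$. So $Q$ is kept. By induction $x^*$ is never lost, and every bin kept in phase $j$ has level at most $f^*+6\epsilon_j$.

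By (4), a kept bin $Q$ has $g\lesssim\epsilon_j$ on $B(x_Q,3h_Q/2)$. This ball contains $B(x_{Q'},2h_{Q'})$ for every proper descendant $Q'$. Together with Assumption 1(a) for $j=0$, this shows that every bin handled in phase $j$ satisfies
$$m_g(x_Q,2h_Q)\lesssim\epsilon_j,\qquad\bar g(x_Q,3h_Q/2)\lesssim\epsilon_j.\tag{15}$$
In particular, each query of phase $j$ has conditional expected regret $O(\epsilon_j)$ given the past.

**Step 3: the length of a phase.** Write
$$\epsilon=\epsilon_j,\qquad\rho=\epsilon^{1/\alpha}/25,\qquad\ell=\epsilon^{\beta/d}/25,\qquad p=(D+\eta)(1/\alpha-\beta/d).$$
We claim that the number of queries in phase $j$ is at most
$$L^C\epsilon^{-2}(\ell/\rho)^{D+\eta}=L^C\epsilon^{-2-p}.\tag{16}$$

By (15), all handled bins lie in $\{x\in S:g(x)<C\epsilon\}$. By Assumption 1(c), this set is a union of $O(1)$ pieces of diameter at most $\ell$. Comparing volumes gives $h_Q\lesssim\ell$. For $d\ge4$ it also shows that there are $O((\ell/r_j)^d)$ settled bins, which proves (16).

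Let $d\le3$. Fix a piece and a size $h$, and let $X$ be the set of centers of handled bins of size $h$ in that piece. By (13) and (15), Lemma 6 applies with $a_0=\max\{\rho,\min\{h,\ell\}\}$. Consider one ball $B(x,a/4)$ of the cover, and note that $a\gtrsim h\gtrsim r_j$. We show that the number $N$ of points of $X$ in this ball satisfies
$$N\lesssim\min\big\{(a/h)^d,\ L^3(a/r_j)^{d-2}\big\}.\tag{17}$$

The first bound is a volume bound. If $h>a/10$, or if $h$ is the initial size, then $N=O(1)$ and the second bound holds too. Otherwise each bin $Q$ being counted has a parent that was split in some phase $i\le j$. That parent has defect above $\delta_i(2h)\ge\delta_j(2h)$, so (5) gives
$$\mu(B(x_Q,5h))\gtrsim\epsilon L^{-3}r_j^{d-2}.$$
These balls have bounded overlap and lie in $B(x,3a/4)$. By (6), that ball has mass $O(\epsilon a^{d-2})$. This proves (17).

Each bin receives $O(L^8\epsilon^{-2}(h/r_j)^{2d-4})$ queries in the phase. For $d=2$, (17) gives $N\lesssim L^3$. For $d=3$, it gives $N\lesssim L(a/h)^2(a/r_j)^{1/3}$. In both cases, the number of queries spent on the $N$ bins is at most
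$$CL^{11}\epsilon^{-2}(a/r_j)^s\le L^C\epsilon^{-2}(a/\rho)^s.$$
Summing over the cover, the pieces and the sizes proves (16).

**Step 4: regret.** Put $\epsilon_*=T^{-1/(2+p)}$. Use (16) for phases with $\epsilon_j\ge\epsilon_*$, and bound the total length of the remaining phases by $T$. Then
$$R\lesssim T^2e^{-cL^2}+L^C\sum_{\epsilon_j\ge\epsilon_*}\epsilon_j^{-1-p}+T\epsilon_*\lesssim L^C\,T^{1-1/(2+p)}.$$
As $\eta\to0$, $1/(2+p)\to\nu$. ∎

### A. Proof of Lemma 5

Write $h=h_Q$. We have $B(x_Q,h)\subset B(x^*,5h/4)\subset B(x_Q,3h/2)$. The first inclusion gives
$$A(Q)-f^*\le\Gamma(Q)+(5/4)^dm_g(x^*,5h/4).$$
The second, with (6), gives $\mu(B(x^*,5h/4))\lesssim h^{d-2}\Gamma(Q)$. By (5) and (13),
$$m_g(x^*,5h/4)\lesssim r^\alpha+h^{d-2}\Gamma(Q)\,r^{2-d}\ln\frac{5h}{4r}.\qquad∎$$

### B. Proof of Lemma 6

Let $J$ be the number of radii $a_0,2a_0,4a_0,\dots$ that do not exceed $\ell$. Then $1\le J\le1+\log_2(\ell/\rho)$. Put $\delta=\rho^\alpha/J$. For $x\in X$, let $a(x)$ be the first of these radii $a$ with $\bar g(x,2a)\ge\bar g(x,a)+\delta$, or the last radius if there is none. Then $\bar g(x,a(x))\le(C_1+1)\rho^\alpha$.

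For each radius $a$, choose a maximal $a/4$-separated subset $X_a$ of $\{x:a(x)=a\}$. The balls of radius $a/4$ around the chosen points cover $X$.

The last radius exceeds $\ell/2$. It contributes $O((\ell/\rho)^s)$ to the sum, and $s\le D$.

For any other radius, fix $x_0\in X$. By (13), $g\le C\ell^\alpha$ on $B(x_0,12\ell)$. Put $h=a/(3\ell)$ and $r=c(\rho/\ell)J^{-1/\alpha}$, with $c$ small. Then $h/r\ge a/\rho\ge1$, and Lemma 4 gives $|X_a|\lesssim J\,n(h,r^\alpha)$. Hence
$$|X_a|(a/\rho)^s\lesssim JH(r)\lesssim Jr^{-D-\eta/2}.$$
Sum over the $J$ radii, and absorb the powers of $J$ into $(\ell/\rho)^{\eta/2}$. ∎

## Appendix D: Proof of Theorem 2

For a function $\psi$ on $\mathbb R^d$, put
$$[\psi]=\sup_{x,\ y\ne0}\frac{|\psi(x+y)+\psi(x-y)-2\psi(x)|}{|y|^\alpha}.$$
Since cubes are symmetric, $f$ satisfies Assumption 1(b) with $M=d\,[f]$. We use the facts that $[\,|x|^\alpha]<\infty$ and that
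$$|\psi|\le b,\quad\|\nabla^2\psi\|\le b/a^2\quad\Longrightarrow\quad[\psi]\le4b/a^\alpha.\tag{18}$$
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$.

We also use the standard regularized maximum
$$\widetilde\max(v,w)=\tfrac12\big(v+w+\vartheta(v-w)\big),$$
where $\vartheta$ is smooth, convex, and equal to $|t|$ outside a small interval around $0$. It is convex and nondecreasing in $(v,w)$, so it preserves subharmonicity. It is at least $\max(v,w)$, with equality when $v-w$ lies outside that interval.

The first lemma below places a dip in one well. The second builds many wells.

**Lemma 7.** For small $\tau>0$ there are a random point $y\in B(0,1/2)$ and continuous functions $\phi_y$, supported in $B(0,1)$, with the following properties. The function $q_y=|x|^2-\phi_y$ is subharmonic, $[\phi_y]\le C\tau^{-\alpha}$, and
$$q_y(y)\le-c,\qquad q_y(x)-q_y(y)\ge c|x-y|^\alpha\quad(|x|\le1).$$
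For every $x$, $\mathbb E\phi_y(x)^2\le C\tau^s$, with an extra factor $\ln(1/\tau)$ if $d=4$. The constants depend only on $d$ and $\alpha$.

**Lemma 8.** Let $0<D'<D$, or let $D'=d\ge5$. There are $\sigma\in(0,1)$ and $C'$ such that the following holds for $r=\sigma^k$ and all large $k$. There is a smooth $G\ge0$, equal to $b|x|^2$ outside $B(0,1)$ for some $b\in(0,1]$. There are also a random continuous function $\Phi$ supported in $B(0,1)$ and a random point $\xi\in B(0,1)$. With $F=G-\Phi$:

(i) $F$ is subharmonic and $[F-b|x|^2]\le C'$;

(ii) $F(\xi)\le-c_1r^\alpha$, and $F(x)-F(\xi)\ge c_1r^\alpha|x-\xi|^\alpha$ for $|x|\le2$;

(iii) $\mathbb E\Phi(x)^2\le C'r^{2\alpha+D'}$ for every $x$.

Here $c_1>0$ depends only on $d$ and $\alpha$.

**Step 1: the instances.** Let $V=\widetilde\max(0,|x|^\alpha-(3/2)^\alpha)$, regularized so that $V=0$ on $B(0,1)$ and $V=|x|^\alpha-(3/2)^\alpha$ for $|x|\ge2$. This function is nonnegative and subharmonic. It has $[V]<\infty$, and $\Delta V\ge c$ on $2\le|x|\le4$.

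Fix a small $\kappa>0$ depending on $C'$. Define $\epsilon$ and $\ell$ by
$$\ell=\epsilon^{\beta/d},\qquad\epsilon=\kappa\ell^\alpha r^\alpha.$$
Since $\alpha\beta<d$, the resulting values of $\epsilon$ form a geometric sequence in $k$ that tends to zero. Put
$$f(x)=\ell^\alpha\Big(V(x/\ell)+\kappa\,\chi\big(x/(4\ell)\big)F(x/\ell)\Big).$$
Define $f_0\ge0$ in the same way, with $G$ in place of $F$.

The cutoff varies only where $\Delta V\ge c$, so $f$ is subharmonic for small $\kappa$. By (i), we may also arrange that $[f]\le[V]+1$ and $\kappa|F|\le1$ on $B(0,4)$. Thus Assumptions 1(a) and 1(b) hold with $M$ depending only on $d$ and $\alpha$.

By (ii), $x^*=\ell\xi\in S$ and $f^*\le-c_1\epsilon$. Moreover,
$$g(x)\ge c_1\epsilon\,(|x-x^*|/\ell)^\alpha\quad(|x|\le2\ell),\qquad g(x)\ge c|x|^\alpha\quad(|x|\ge2\ell).$$
Suppose $g(x)<t\le1$. In the first region, $\beta/d\le1/\alpha$ gives
$$|x-x^*|\le C\ell\min\{1,t/\epsilon\}^{1/\alpha}\le C\ell(t/\epsilon)^{\beta/d}=Ct^{\beta/d}.$$
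In the second region, $|x-x^*|\le Ct^{1/\alpha}\le Ct^{\beta/d}$. For $t>1$ the same bound holds on all of $S$. So Assumption 1(c) holds with $C_0$ depending only on $d$ and $\alpha$, and $f\in\mathcal F$.

**Step 2: change of measure.** Let $\varphi=f_0-f$ and $p=D'(1/\alpha-\beta/d)>0$. By (iii), $\mathbb E\varphi(x)^2\le C''\epsilon^{2+p}$ for every $x$. Choose the smallest $k$ with $C''T\epsilon^{2+p}\le1/4$. Then $\epsilon\asymp T^{-1/(2+p)}$.

Fix a strategy, and let $P_0$ and $P_f$ be the laws of the history under $f_0$ and $f$. Let $Z$ be the fraction of queries with $\varphi(X_t)>c_1\epsilon/2$. Under $P_0$ the queries are independent of the random choice of $f$. Averaging over that choice, we obtain for large $T$
$$\mathbb E\,\mathbb E_0Z\le\frac{4C''\epsilon^p}{c_1^2}\le\frac14,\qquad\mathbb E\,\mathrm{KL}(P_0\|P_f)=\frac12\,\mathbb E\,\mathbb E_0\sum_t\varphi(X_t)^2\le\frac18.$$
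Pinsker's and Jensen's inequalities now give $\mathbb E\,\mathbb E_fZ\le1/2$. Since $g\ge c_1\epsilon-\varphi$, the average of $R/T$ over $f$ is at least $c_1\epsilon/4$. Letting $D'\uparrow D$, or taking $D'=d$ when $d\ge5$, proves the theorem.

For a final output $\hat x$, the same argument applies with $Z=\mathbf 1\{\varphi(\hat x)>c_1\epsilon/2\}$. ∎

### A. Proof of Lemma 7

For $d=2$, take $y=0$ and $\phi_0=c(1-|x|^\alpha)\chi(x)$ with $c$ small. The function $|x|^\alpha$ is subharmonic, and $\Delta|x|^2=4$ absorbs the cutoff. Also $q_0(0)=-c$ and $q_0(x)+c\ge c|x|^\alpha$ on $B(0,1)$. The other bounds hold because $s=0$.

For $d\ge3$, define a decreasing profile $\Lambda$ with $\Lambda(\infty)=0$ as follows. We require $-t^{d-1}\Lambda'(t)$ to be smooth and nondecreasing on $(0,\infty)$, equal to $\alpha t^{d+\alpha-2}$ for $t\le1$, and constant for $t\ge2$. Then $-\Lambda(|x|)$ is subharmonic, $\Lambda(0)>1$, and
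$$\Lambda(t)=\Lambda(0)-t^\alpha\quad(t\le1),\qquad\Lambda(t)=Ct^{2-d}\quad(t\ge2).$$
Let $\rho=C_3\tau^{(d-2)/d}$ with $C_3$ large. For small $\tau$ we have $4\tau\le\rho\le1/4$. Take $y$ uniform on $B(0,1/2)$, write $w=x-y$, and put
$$\phi_y(x)=\Lambda(|w|/\tau)\,\chi(w/\rho)+2(y\cdot w)\,\chi(w/\tau).$$
The second term cancels the slope of $|x|^2$ at $y$.

*Subharmonicity.* On $|w|\le\tau$, the first term has Laplacian at most $-\alpha\tau^{-2}$, and the second has Laplacian $O(1/\tau)$. On $\tau\le|w|\le\rho/2$, $\phi_y$ is superharmonic. On $|w|\ge\rho/2$ we have $|\Delta\phi_y|\le C\tau^{d-2}\rho^{-d}\le2d$, by the choice of $C_3$.

*Smoothness.* By scaling, $[\Lambda(|w|/\tau)]\le C\tau^{-\alpha}$. The difference between $\phi_y$ and this function is bounded and has Hessian $O(\tau^{-2})$. Now apply (18).

*Growth.* We have $q_y(y)=|y|^2-\Lambda(0)\le-3/4$. For $|w|\ge\tau$ we have $q_y(x)\ge-\Lambda(1)$, so $q_y(x)-q_y(y)\ge3/4$. For $|w|\le\tau\le1/8$,
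$$q_y(x)-q_y(y)=(|w|/\tau)^\alpha+|w|^2+2(y\cdot w)\big(1-\chi(w/\tau)\big)\ge\tfrac12(|w|/\tau)^\alpha.$$
Indeed, the last term of the sum vanishes for $|w|\le\tau/2$ and is at least $-\tau$ otherwise.

*Second moment.* For every $x$,
$$\mathbb E\phi_y(x)^2\lesssim\tau^d+\tau^{2d-4}\int_\tau^\rho t^{3-d}\,dt.$$
This is $O(\tau^{7/3})$ for $d=3$, $O(\tau^4\ln(1/\tau))$ for $d=4$, and $O(\tau^d)$ for $d\ge5$. ∎

### B. Proof of Lemma 8

If $D'=d\ge5$, take $\sigma=1/2$, $\tau=r$, $G=r^\alpha|x|^2$, $\Phi=r^\alpha\phi_y$ and $\xi=y$. The claims follow from Lemma 7.

Let $D'<D$. We iterate one nearly extremal pattern, as in the fractal approximation of [9], [10]. Fix $c_0\le1/8$ with $c_0^\alpha\le c_*/16$. By (2), there are $r_0\le h$ and an $(h,r_0^\alpha)$-configuration $z_1,\dots,z_n$ with $n(h/r_0)^s>(c_0r_0)^{-D'}$. Put $\sigma=c_0r_0$, $\theta=\sigma^\alpha$ and $\lambda=h/4$. Then
$$\sigma\le\lambda/2,\qquad n(\lambda/\sigma)^s>\sigma^{-D'}.\tag{19}$$

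*One generation.* Let $v_i=\frac85\theta|x-z_i|^2/h^2$. Then $v_i>u$ on $|x-z_i|=h$, and $v_i<u$ on $|x-z_i|=2h$ by (7). Comparison with the radial harmonic function on $1<|x|<4$ gives $u\ge1/2$ on $|x|=2$. So $|x|^2/10<u$ on $|x|=2$, while $|x|^2/10>u$ on $|x|=7/2$.

Define $\tilde G$ to be:

- $v_i$ on $B(z_i,h)$, and $\widetilde\max(u,v_i)$ on $h<|x-z_i|<2h$;
- $\widetilde\max(u,|x|^2/10)$ on $2<|x|<7/2$, and $|x|^2/10$ for $|x|\ge7/2$;
- $u$ elsewhere.

The inequalities above are strict, so for a fine enough regularization $\tilde G$ is smooth, nonnegative and subharmonic. The function $G_1(x)=\frac58\tilde G(4x)$ equals $|x|^2$ outside $B(0,7/8)$. On each ball $B(z,\lambda)$ with $z=z_i/4$, it equals $\theta|x-z|^2/\lambda^2$.

*Iteration.* Suppose that $G_l=\theta^l|x-z|^2/\lambda^{2l}$ on each of $n^l$ disjoint balls $B(z,\lambda^l)$. To obtain $G_{l+1}$, replace $G_l$ on each of them by $\theta^lG_1((x-z)/\lambda^l)$. This preserves smoothness, nonnegativity and subharmonicity. The changes have disjoint supports, so (18) and (19) give
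$$[G_{l+1}-G_l]\le C'\theta^l\lambda^{-l\alpha}\le C'2^{-l\alpha}.$$
Hence $[G_k-|x|^2]$ is bounded uniformly in $k$.

*The dip.* Let $G=G_k$ and $\tau=(\sigma/\lambda)^k$. Choose $z$ uniformly among the $n^k$ centers of generation $k$. Independently choose $y$ as in Lemma 7, and put
$$\Phi(x)=\theta^k\phi_y\big((x-z)/\lambda^k\big),\qquad\xi=z+\lambda^ky.$$
On $B(z,\lambda^k)$ we have $F(x)=r^\alpha q_y((x-z)/\lambda^k)$. Outside this ball, $F=G\ge0$. Thus $F$ is subharmonic and satisfies (ii). Also $[\Phi]\le C\theta^k(\lambda^k\tau)^{-\alpha}=C$, which gives (i).

Finally, each $x$ lies in at most one ball of generation $k$, so
$$\mathbb E\Phi(x)^2\le C'k\,r^{2\alpha}\big(n(\lambda/\sigma)^s\big)^{-k}.$$
The strict inequality in (19) absorbs the factor $k$ and gives (iii). ∎
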